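# Recognizing planar conic TDI systems is hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Pap showed that it is co-NP-complete to decide whether 0–1 vectors with at most three ones form a Hilbert basis, or equivalently whether the conic system they define is totally dual integral (TDI). We determine to which minor-closed classes of graphs this theorem extends, where two coordinates are adjacent if some vector is nonzero in both. The problem remains co-NP-complete for planar graphs of bounded degree. For nonnegative vectors written in unary it is polynomial when the treewidth is bounded. We also show that the latter result needs both assumptions on the vectors unless P = NP, and that the degree of the polynomial must depend on the treewidth unless FPT = W[1].

## 1 Introduction

For a finite set $S\subseteq\mathbb Z^n$, let $\operatorname{cone}(S)$ and $\operatorname{int.cone}(S)$ consist of the nonnegative real and the nonnegative integer combinations of $S$. A *hole* of $S$ is an integer vector in $\operatorname{cone}(S)\setminus\operatorname{int.cone}(S)$, and $S$ is a *Hilbert basis* if it has no hole. A system $Ax\ge b$ is *totally dual integral* (*TDI*) if $\max\{y^\top b: y\ge0,\ y^\top A=c^\top\}$ is attained by an integer vector whenever $c$ is integer and the maximum is finite. Thus a conic system $Ax\ge0$ with integer $A$ is TDI exactly when its rows form a Hilbert basis. By a theorem of Giles and Pulleyblank [11], a general system with integer $A$ is TDI exactly when the tight rows of each minimal face do so.

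Hilbert bases can be recognized in polynomial time if the dimension is fixed (Cook, Lovász and Schrijver [4]). The same holds if $|S|-\operatorname{rank}S$ is fixed (Dueck, Hoşten and Sturmfels [8]; Eisenbrand, Sebő and Shmonin [9]). Ding, Feng and Zang [6] proved that recognizing TDI systems is co-NP-complete. Pap [14] extended this to conic systems, even to those whose rows are 0–1 vectors with at most three ones.

Pap's theorem restricts the individual vectors. In this note we ask how far one can also restrict the way they overlap. Let $G(S)$ be the graph on the coordinates in which two coordinates are adjacent if some vector of $S$ is nonzero in both. In the instances of [14], this graph has the incidence graph of a 3SAT formula as a minor, and one coordinate is shared by all vectors with three ones. Our first result shows that the problem is hard for much simpler graphs.

**Theorem 1.1.** *It is co-NP-complete to decide whether $S$ is a Hilbert basis, even if $S$ consists of 0–1 vectors with at most three ones, $G(S)$ is planar, and each coordinate is nonzero in at most eight vectors.*

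Unless P = NP, no smaller minor-closed class can replace the planar graphs. This follows from the next theorem.

**Theorem 1.2.** *Let $S\subseteq\{0,1,\dots,\Delta\}^n$ consist of $m\ge2$ vectors, and let $G(S)$ have treewidth $w$. Whether $S$ is a Hilbert basis can be decided in time $(m\Delta)^{2^{O(w)}}n^{O(1)}$.*

A minor-closed class that misses some planar graph has bounded treewidth [15]. Hence we obtain a dichotomy.

**Corollary 1.3.** *Let $\mathcal G$ be a minor-closed class of graphs. Recognizing Hilbert bases among sets $S$ of 0–1 vectors with $G(S)\in\mathcal G$ is co-NP-complete if $\mathcal G$ contains all planar graphs, and polynomial otherwise.*

Our last theorem gives three limits on improving Theorem 1.2.

**Theorem 1.4.** *Consider the recognition of Hilbert bases among sets $S$ of integer vectors with at most three nonzero entries.*

*(a) For 0–1 vectors the problem is co-W[1]-hard, parameterized by the treewidth of $G(S)$.*

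*(b) For nonnegative vectors written in binary it is co-NP-complete, even if the treewidth is at most 6.*

*(c) For vectors with entries in $\{0,1,-1\}$ it is co-NP-complete, even if the treewidth is at most 6.*

To our knowledge, the closest earlier result to Theorem 1.2 is due to Cunningham and Geelen [5]. For nonnegative matrices of bounded branch-width, they decide in pseudopolynomial time whether one given vector is in the integer cone. We have to decide this for all integer vectors of the cone at once. A direct extension of their dynamic program would use arbitrary subsets of its table as states, and there are exponentially many of these. We use Doignon's theorem [7] to show that polynomially many subsets suffice. For other problems on toric ideals of sparse matrices see Cifuentes and Onn [3].

We write $[i]=\{1,\dots,i\}$. The vector $\mathbf z|X$ is obtained from $\mathbf z$ by setting the entries outside $X$ to zero. Recognizing Hilbert bases is in co-NP (see [14]), so in Theorems 1.1 and 1.4 only hardness has to be proved.

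## 2 Proof of Theorem 1.1

We specify a set $S$ by a homogeneous system of equations $Ax=0$ whose columns are the vectors of $S$. So variables correspond to vectors and equations to coordinates. Repeated columns do not affect the Hilbert basis property.

Let $\ell(\xi)=(\ell_1(\xi),\dots,\ell_m(\xi))$ be linear forms with integer coefficients in parameters $\xi_1,\dots,\xi_r$. We say that these forms *solve* the system if, for every abelian group $\Gamma$, the solutions in $\Gamma^m$ are exactly the vectors $\ell(\xi)$ with $\xi\in\Gamma^r$. The following is a version of a criterion of Sebő [18]; see also [8, Proposition 3].

**Claim 2.1.** *Suppose that $\ell$ solves $Ax=0$. The columns of $A$ form a Hilbert basis if and only if, for every $\mathbf c\in\mathbb Z^m$, the polyhedron $P_{\mathbf c}=\{\xi:\ell(\xi)+\mathbf c\ge0\}$ is empty or contains an integer point.*

*Proof.* Suppose the columns form a Hilbert basis and $\xi\in P_{\mathbf c}$. The vector $A\mathbf c=A(\ell(\xi)+\mathbf c)$ is in their cone, so $A\mathbf c=Ax$ for an integer $x\ge0$. Taking $\Gamma=\mathbb Z$ gives $x-\mathbf c=\ell(\xi')$ with $\xi'$ integer, and $\xi'\in P_{\mathbf c}$.

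Conversely, let $x\ge0$ be real and $Ax$ integer. Taking $\Gamma=\mathbb R/\mathbb Z$ gives $x=\ell(\xi)+\mathbf c$ with $\xi$ real and $\mathbf c$ integer. Then $P_{\mathbf c}$ is nonempty, so it contains an integer point $\xi'$. The nonnegative integer vector $x'=\ell(\xi')+\mathbf c$ satisfies $Ax'=Ax$. □

To *wire* a variable $y$, we replace it by variables $y_1,\dots,y_q$, where $q\ge2$, and add the equations $y_i+y_{i+1}=0$ for $i\in[q-1]$. We then go through the old equations containing $y$ in a chosen order. A term $ky$ is replaced by a sum of $|k|$ variables $y_i$, with odd indices if $k>0$ and even indices if $k<0$. Indices are used in increasing order, each at most once.

We can take $q$ linear in the sum of the absolute values of the coefficients of $y$. Each $y_i$ occurs in at most three equations, always with coefficient 1. If some forms solve the old system, then the new one is solved by the same forms, with the form of $y$ repeated with alternating signs.

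We reduce from the following problem: given a simple digraph $D$ on $[N]$ with two marked arcs, is there a directed cycle through both? Cycles are always simple. Fortune, Hopcroft and Wyllie [10] proved that it is NP-complete to decide whether a digraph has node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. Adding and marking the arcs $t_1s_2$ and $t_2s_1$ shows that our problem is NP-complete too.

For $i,j\in[N]$ let
$$
k(i,j)=\begin{cases}-1&\text{if } ij \text{ is a marked arc},\\ 0&\text{if } ij \text{ is an unmarked arc},\\ 1&\text{otherwise,}\end{cases}
\qquad
\kappa_{ij}=\begin{cases}k(i,j)&\text{if } i+j \text{ is even},\\ k(j,i)&\text{if } i+j \text{ is odd}.\end{cases}
$$
In particular $\kappa_{ii}=1$.

Our system has variables $x_{ij}^1,\dots,x_{ij}^7$ for $i,j\in[N]$, and $t_{ij}$ for $i\in[N]$ and $0\le j\le N$. For each $i,j\in[N]$, writing $x^a=x^a_{ij}$, $t^-=t_{i,j-1}$ and $t^+=t_{ij}$, we take the equations
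$$
\begin{aligned}
x^1+x^2&=2t^-, & x^2+x^3&=2t^-, & x^2+x^3&=2t^+,\\
x^3+x^4&=3t^-, & x^4+x^5&=3t^-, & x^4+x^5&=3t^+,\\
x^5+x^6&=2t^-, & x^6+x^7&=2t^-.
\end{aligned}\tag{1}
$$
We add
$$
t_{i0}=t_{i+1,0}\quad(i\in[N-1]),\qquad x^6_{ii}=t_{i,i-1}\quad(i\in[N]),\tag{2}
$$
and, for $i,j\in[N-1]$,
$$
x^7_{ij}+x^7_{i,j+1}+x^1_{i+1,j}+x^1_{i+1,j+1}
=(\kappa_{ij}+\kappa_{i,j+1}+\kappa_{i+1,j}+\kappa_{i+1,j+1})\,t_{ij}.\tag{3}
$$

**Claim 2.2.** *After moving all terms to the left, the variables $t_{ij}$ can be wired so that the resulting set $S$ satisfies the restrictions of Theorem 1.1.*

*Proof.* We first draw the incidence graph of the variables and equations of (1)–(3) in the plane. Take an $N\times N$ grid with its rows numbered downwards. Through the point $(i,j)$ draw a short vertical path from $x_{ij}^1$ down to $x_{ij}^7$, passing through the six equations of (1) that contain $t^-$. Draw the two equations containing $t^+$ as detours on the right of this path.

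In row $i$, put $t_{ij}$ between the paths of columns $j$ and $j+1$, with $t_{i0}$ and $t_{iN}$ at the two ends. It can be joined without crossings to the detours on its left and to the path on its right. The equation $x_{ii}^6=t_{i,i-1}$ fits between two consecutive edges of the latter kind. The equations $t_{i0}=t_{i+1,0}$ go to the left of the grid. Finally, put equation (3) at the center of its grid square. Its variables are the nearest ends of the paths at the four corners and the variable on the top side of the square. This drawing is planar.

Now wire each $t_{ij}$, taking its equations in their cyclic order around it. This can be drawn in a small neighbourhood of $t_{ij}$ and its edges, so planarity is preserved.

All coefficients are now 0 or 1. Each of $x^1,x^7$ occurs once in (1) and at most twice in (3). Each of $x^2,\dots,x^6$ occurs at most three times in (1) and (2). An equation contains at most eight variables, since $|\kappa_{ij}|\le1$. Finally, $G(S)$ arises from the incidence graph by replacing variables of degree three by triangles, replacing those of degree two by edges, and deleting the others. These operations preserve planarity. □

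The set $S$ has $O(N^2)$ vectors. Next we solve the system over an abelian group.

Equations (1) give $2t^-=2t^+$ and $3t^-=3t^+$, hence $t^-=t^+$. By (2), all the $t_{ij}$ have a common value $t$. Now (1) is equivalent to
$$x^1=x^3=x^5=x^7=:x_{ij},\qquad x^2=x^6=2t-x_{ij},\qquad x^4=3t-x_{ij}.$$
Put $y_{ij}=(-1)^{i+j}(x_{ij}-\kappa_{ij}t)$. The remaining equations say that $y_{ii}=0$ and
$$y_{ij}-y_{i,j+1}-y_{i+1,j}+y_{i+1,j+1}=0.$$
Their solutions are exactly $y_{ij}=\pi_i-\pi_j$; one may take $\pi_i=y_{i1}$. So the wired system is solved by the following forms in the parameters $\pi_1,\dots,\pi_N,t$:
$$
\pm t,\qquad \ell_{ij}=(-1)^{i+j}(\pi_i-\pi_j)+\kappa_{ij}t,\qquad 2t-\ell_{ij},\qquad 3t-\ell_{ij}.\tag{4}
$$

Apart from the first two, each of these has the shape $\pi_a-\pi_b+\kappa t$. We regard it as an arc from $a$ to $b$ of *cost* $\kappa$, and obtain a digraph $D^*$ with loops and parallel arcs. The forms $\ell_{ij}$ give one arc $ab$ of cost $k(a,b)$ for every ordered pair $(a,b)$. All other arcs have cost at least 1. Therefore every cycle of $D^*$ has cost at least $-2$, and the cycles of cost $-2$ are exactly the cycles of $D$ through both marked arcs.

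**Claim 2.3.** *$S$ is a Hilbert basis if and only if $D^*$ has no cycle of cost $-2$.*

*Proof.* Suppose that every cycle has cost at least $-1$, and let $(\pi,t)\in P_{\mathbf c}$. For a fixed $t$, the arc inequalities $\pi_b-\pi_a\le\kappa t+c$ are solvable exactly when
$$\kappa(C)\,t+c(C)\ge0\quad\text{for every cycle } C.$$
If moreover $t$ is an integer, then shortest path distances give an integer solution. Since $\kappa(C)\ge-1$, every upper bound that these conditions put on $t$ is an integer. The same is true of the bounds coming from the form $-t$. So we may replace $t$ by $\lceil t\rceil$ and obtain an integer point of $P_{\mathbf c}$. By Claim 2.1, $S$ is a Hilbert basis.

Now let $C$ have cost $-2$. Choose a point $\xi^*=(\pi^*,1/2)$ at which all forms of $C$ but one vanish. The forms of $C$ add up to $-2t$, so the last one has value $-1$. Let $\mathbf c=-\lfloor\ell(\xi^*)\rfloor$. Then $\xi^*\in P_{\mathbf c}$, and the inequalities of $C$ add up to $2t\le1$.

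Take a form $\ell_{ij}$ of $C$ that vanishes at $\xi^*$. The description of $P_{\mathbf c}$ contains both $\ell_{ij}\ge0$ and $2t-\ell_{ij}\ge1$, so $2t\ge1$. Thus $t=1/2$ on all of $P_{\mathbf c}$, and $S$ is not a Hilbert basis. □

This completes the proof of Theorem 1.1. □

## 3 Proof of Theorem 1.2

We show that a hole, if there is one, can be chosen with two certificates: one that it is in the cone, and one that it is not in the integer cone. Each certificate will have only polynomially many possible restrictions to a bag of a tree decomposition.

The first certificate comes from the next claim. The first step of its proof is the standard argument describing seminormal monoids face by face; see [2, Chapter 2].

**Claim 3.1.** *Let $T\subseteq\mathbb Z^n$ have at most $m$ elements, where $m\ge2$, and suppose that $T$ generates the lattice $\operatorname{lin}(T)\cap\mathbb Z^n$. If $T$ is not a Hilbert basis, then it has a hole $\mathbf z$ with $p\mathbf z\in\operatorname{int.cone}(T)$ for some $p\in\{2,\dots,m\}$.*

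*Proof.* Let $M=\operatorname{int.cone}(T)$, and suppose that there is no such hole. For a face $F$ of $\operatorname{cone}(T)$, let $L_F$ be the lattice generated by $T\cap F$, and let $\Lambda_F=\operatorname{lin}(F)\cap\mathbb Z^n$. We first show that
$$L_F\cap\operatorname{relint}F\subseteq M.\tag{5}$$
A vector $\mathbf z$ on the left can be written both as $\sum\alpha_{\mathbf v}\mathbf v$ with positive rational coefficients and as $\sum\beta_{\mathbf v}\mathbf v$ with integer coefficients, where $\mathbf v$ runs over $T\cap F$. Let $q$ be a common denominator of the $\alpha_{\mathbf v}$, and write $2^j=kq+r$ with $0\le r<q$. For large $j$, the vector $2^j\mathbf z=\sum(kq\alpha_{\mathbf v}+r\beta_{\mathbf v})\mathbf v$ lies in $M$. Applying the assumption $j$ times with $p=2$ gives $\mathbf z\in M$.

Next we prove $L_F=\Lambda_F$ by downward induction on the dimension of $F$. For the whole cone this is the hypothesis. Suppose that it holds for $F$, and let $F'$ be a facet of $F$. Let $\varphi:\Lambda_F\to\mathbb Z$ be the surjective linear map that vanishes on $F'$ and is nonnegative on $F$. Let $\mathbf g$ be the sum of the vectors of $T\cap F'$.

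If $\varphi(\mathbf x)=1$, then $\mathbf x+k\mathbf g\in\operatorname{relint}F$ for large integers $k$, so this vector is in $M$ by (5). Its representation consists of one vector $\mathbf v\in T\cap F$ with $\varphi(\mathbf v)=1$ and of vectors in $F'$. Hence $\mathbf x\in\mathbf v+L_{F'}$. Thus a coset of $\Lambda_{F'}$ is covered by at most $m$ cosets of $L_{F'}$, and the index $p=[\Lambda_{F'}:L_{F'}]$ is at most $m$.

For $\mathbf x\in\Lambda_{F'}$ and large $k$, the vector $\mathbf z=\mathbf x+k\mathbf g$ is in $\operatorname{relint}F'$. By (5) we have $p\mathbf z\in M$, so $\mathbf z\in M$ by the assumption. It follows that $\mathbf x\in L_{F'}$, which completes the induction.

Every point of the cone is in the relative interior of some face. So (5) now shows that $T$ is a Hilbert basis, a contradiction. □

Compute a tree decomposition of $G(S)$ of width $w$ with $O(n)$ bags $B_t$; this takes time $2^{O(w^3)}n$ by [1]. Root the tree. Replace each node with $d$ children by a path of $d+1$ copies of it, and attach one child to each of the first $d$ copies. Now every inner node $t$ has two children $t',t''$, with $B_{t'}=B_t$.

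Let $V_t$ be the union of the bags in the subtree of $t$, and put $I_t=V_t\setminus B_t$. For an inner node put $J_t=B_{t''}\setminus B_t$. Then $V_{t'}\cap V_{t''}\subseteq B_{t'}\cap B_{t''}$, and $I_t$ is the disjoint union of $I_{t'}$, $I_{t''}$ and $J_t$.

Let $S_t$ consist of the vectors of $S$ supported on $V_t$, and let $M_t=\operatorname{int.cone}(S_t)$. The support of a vector of $S_t$ is a clique of $G(S)$, so it lies in some bag. If that bag is outside the subtree of $t$, then the support also lies in $B_t$. In either case it lies in the bag of a leaf of the subtree. Hence
$$S_t=S_{t'}\cup S_{t''},\qquad M_t=M_{t'}+M_{t''}.$$
Since the vectors are nonnegative, a hole of $S_t$ is also a hole of $S$.

Put $\Omega=m^2\Delta$. Let $Q_t$ be the set of integer vectors supported on $B_t$ with entries between $0$ and $\Omega$. A subset of $Q_t$ is *simple* if it is the set of solutions in $Q_t$ of at most $2^{w+1}$ linear inequalities.

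Fix $p\in\{2,\dots,m\}$. We define recursively which pairs $(\mathbf a,X)$, with $\mathbf a\in Q_t$ and $X\subseteq Q_t$ simple, are *states* at $t$.

- At a leaf, $(\mathbf a,X)$ is a state if $\mathbf a\in M_t$ and $X\supseteq M_t\cap Q_t$.
- At an inner node, it is a state if there are states $(\mathbf a',X')$ at $t'$ and $(\mathbf a'',X'')$ at $t''$, and an integer vector $\zeta$ supported on $J_t$, such that
$$\mathbf a+p\zeta=\mathbf a'+\mathbf a'',\qquad X\supseteq(X'+X''-\zeta)\cap Q_t.$$

A *conflict* at an inner node is a pair of states $(\mathbf a',X')$, $(\mathbf a'',X'')$ at its children such that $(\mathbf a'+\mathbf a'')/p$ is an integer vector not in $X'+X''$.

The algorithm declares that $S$ is not a Hilbert basis in the following cases, and that it is one otherwise:

1. some $S_t$ does not generate the lattice $\operatorname{lin}(S_t)\cap\mathbb Z^n$;
2. for some leaf $t$, the set $S_t$ has a hole in $Q_t$;
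3. for some $p\in\{2,\dots,m\}$, there is a conflict.

The answer is clearly correct in case 2. It is correct in case 1 because the integer points of a rational cone generate the lattice of integer points in its span.

**Claim 3.2.** *If there is a conflict at $t$, then $S_t$ has a hole.*

*Proof.* We show by induction that for each state $(\mathbf a,X)$ at a node $t$ there is an integer vector $\mathbf z$ supported on $I_t$ such that
$$\mathbf a+p\mathbf z\in M_t,\qquad\{\mathbf b\in Q_t:\mathbf b+\mathbf z\in M_t\}\subseteq X.\tag{6}$$
At a leaf take $\mathbf z=0$. At an inner node take $\mathbf z=\mathbf z'+\mathbf z''+\zeta$, where $\mathbf z'$ and $\mathbf z''$ belong to the states at the children. The first part of (6) follows by addition.

For the second part, let $\mathbf b\in Q_t$ and $\mathbf b+\mathbf z=\mathbf u'+\mathbf u''$ with $\mathbf u'\in M_{t'}$ and $\mathbf u''\in M_{t''}$. The vector $\mathbf u''$ vanishes on $I_{t'}$, and $\mathbf u'$ vanishes on $I_{t''}$. So $\mathbf u'=\mathbf b'+\mathbf z'$ and $\mathbf u''=\mathbf b''+\mathbf z''$, where $\mathbf b',\mathbf b''$ are nonnegative and supported on $B_{t'},B_{t''}$. Their sum $\mathbf b+\zeta$ has entries at most $\Omega$, so $\mathbf b'\in Q_{t'}$ and $\mathbf b''\in Q_{t''}$. By induction $\mathbf b'\in X'$ and $\mathbf b''\in X''$, and therefore $\mathbf b\in X$.

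Given a conflict, let $\mathbf d=(\mathbf a'+\mathbf a'')/p$ and $\mathbf z=\mathbf d+\mathbf z'+\mathbf z''$. Then $p\mathbf z\in M_t$. The entries of $\mathbf d$ are at most $\Omega$, since $p\ge2$. If $\mathbf z$ were in $M_t$, the same splitting would give $\mathbf d\in X'+X''$. So $\mathbf z$ is a hole. □

**Claim 3.3.** *If $S$ is not a Hilbert basis, then one of the three cases occurs.*

*Proof.* Suppose that cases 1 and 2 do not occur. Take a lowest node $t$ such that $S_t$ is not a Hilbert basis. If we reduce the coefficients in a conic representation of a hole to their fractional parts, we again get a hole, and its entries are at most $m\Delta$. As case 2 does not occur, $t$ is not a leaf.

By Claim 3.1 and the same reduction, $S_t$ has a hole $\mathbf z$ with
$$p\mathbf z=\sum_{\mathbf v\in S_t}k_{\mathbf v}\mathbf v,\qquad 2\le p\le m,\quad k_{\mathbf v}\in\{0,\dots,p-1\}.$$
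Assign each $\mathbf v\in S_t$ to one leaf below $t$ whose bag contains its support. For a node $s$ below $t$, let $\mathbf u_s$ be the sum of the terms $k_{\mathbf v}\mathbf v$ assigned to the subtree of $s$. Put $\mathbf a_s=\mathbf u_s|B_s$, which lies in $Q_s$. The vectors assigned elsewhere vanish on $I_s$, so
$$\mathbf u_s=\mathbf a_s+p\,(\mathbf z|I_s).\tag{7}$$

We now construct the second certificate. A *splitting* is a pair of integer vectors $\mathbf x',\mathbf x''$, supported on $V_{t'}$ and $V_{t''}$ respectively, whose sum is $\mathbf z$. The splittings are parametrized by the entries of $\mathbf x'$ on $V_{t'}\cap V_{t''}$, that is, by at most $w+1$ free integers. Both $S_{t'}$ and $S_{t''}$ are Hilbert bases, and $\mathbf z\notin M_t$. Hence no splitting has $\mathbf x'\in\operatorname{cone}(S_{t'})$ and $\mathbf x''\in\operatorname{cone}(S_{t''})$.

Doignon's theorem ([7]; see [17, Section 16.5]) states that a finite system of linear inequalities in $d$ variables with no integer solution has a subsystem of at most $2^d$ inequalities with no integer solution. We apply it to inequality descriptions of the two cones. This gives sets $Y'$ and $Y''$, of at most $2^{w+1}$ linear functionals each, with the following properties. The members of $Y'$ are nonnegative on $S_{t'}$, those of $Y''$ are nonnegative on $S_{t''}$, and no splitting satisfies
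$$y(\mathbf x')\ge0\ \ (y\in Y'),\qquad y(\mathbf x'')\ge0\ \ (y\in Y'').\tag{8}$$

For $s$ in the subtree of $t'$ define the simple set
$$X_s=\{\mathbf b\in Q_s:\ y(\mathbf b+\mathbf z|I_s)\ge0\text{ for all }y\in Y'\}.$$
In the subtree of $t''$ use $Y''$ instead.

Each $(\mathbf a_s,X_s)$ is a state. At a leaf this holds because $I_s=\emptyset$ and the functionals are nonnegative on $M_s$. At an inner node $s$ take $\zeta=\mathbf z|J_s$. Then $\mathbf a_s+p\zeta=\mathbf a_{s'}+\mathbf a_{s''}$ by (7). Moreover, if $\mathbf b+\zeta=\mathbf b'+\mathbf b''$, then
$$\mathbf b+\mathbf z|I_s=(\mathbf b'+\mathbf z|I_{s'})+(\mathbf b''+\mathbf z|I_{s''}),$$
so the required inclusion follows by linearity.

Finally, $(\mathbf a_{t'}+\mathbf a_{t''})/p=\mathbf z-\mathbf z|I_{t'}-\mathbf z|I_{t''}$ is an integer vector. Suppose that it equals $\mathbf b'+\mathbf b''$ with $\mathbf b'\in X_{t'}$ and $\mathbf b''\in X_{t''}$. Then $\mathbf b'+\mathbf z|I_{t'}$ and $\mathbf b''+\mathbf z|I_{t''}$ form a splitting satisfying (8), which is impossible. So there is a conflict at $t$. □

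It remains to bound the running time. Let $q=(\Omega+1)^{w+1}$, so that $|Q_t|\le q$. Case 1 is tested in polynomial time using the Hermite normal form [17, Chapter 5]. At a leaf, we find $M_t\cap Q_t$ by starting from $0$ and repeatedly adding vectors of $S_t$ within $Q_t$. Case 2 then needs at most $q$ linear programs per leaf.

Half-spaces in dimension $w+1$ have VC-dimension $w+2$. By the Sauer–Shelah lemma [16], at most $(q+1)^{w+2}$ subsets of $Q_t$ are defined by one inequality. We list them by taking the points of $Q_t$ one at a time and testing both extensions of each current subset by linear programming. Their intersections give all simple sets, and there are at most
$$(q+1)^{(w+2)2^{w+1}}=(m\Delta)^{2^{O(w)}}$$
of these. For each node and each $p$, the states and conflicts are found by exhaustive search in time polynomial in this number. This proves Theorem 1.2. □

The theorem also applies to covering systems that are not conic.

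**Corollary 3.4.** *Let $A$ and $b$ be nonnegative, integer and written in unary, and let $A$ have no zero row. If the graph of the set of rows of $A$ has bounded treewidth, then one can decide in polynomial time whether $Ax\ge b$ is TDI.*

*Proof.* Let $S$ consist of the vectors $(a_i,\beta)$, where $a_i$ is a row of $A$ and $\beta\in\{0,\dots,2b_i\}$. The new coordinate raises the treewidth by at most one. For an integer vector $c$ in the cone of the rows, let $\nu^*(c)$ and $\nu(c)$ be the real and integer dual optima, with $\nu(c)=-\infty$ if there is no integer solution.

An integer vector $(c,\gamma)$ is in $\operatorname{cone}(S)$ exactly when $0\le\gamma\le2\nu^*(c)$. It is in $\operatorname{int.cone}(S)$ exactly when $0\le\gamma\le2\nu(c)$. So $S$ is a Hilbert basis if and only if $\nu^*(c)-\nu(c)<1/2$ for all such $c$.

If some $\nu^*(c)$ is not an integer, then $\nu^*(kc)=k\nu^*(c)$ has fractional part at least $1/2$ for some positive integer $k$, and the condition fails. Hence the condition is equivalent to $\nu^*=\nu$, and Theorem 1.2 applies. □

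In particular, the max-flow min-cut property can be tested in polynomial time for clutters of bounded treewidth.

## 4 Proof of Theorem 1.4

Let $H=(V,E)$ be a bipartite multigraph with classes $L,R$ and positive integer edge weights $a_e$. A *balanced signing* is a vector $\varepsilon\in\{1,-1\}^E$ with $\sum_{e\ni v}\varepsilon_ea_e=0$ for every node $v$. If $H$ has two nodes and the weights are binary, then deciding whether one exists is the NP-complete PARTITION problem [13].

For part (a) we use a result of Jansen, Khazaliya, Kindermann, Liotta, Montecchiani and Simonov [12, Lemma 2]. They show that the following problem is W[1]-hard parameterized by pathwidth, even for polynomially bounded weights: can an edge-weighted graph be oriented so that the entering and leaving weights agree at every node?

Delete the edges of weight zero and subdivide each remaining edge, giving its weight to both halves. This preserves the answer, makes the graph bipartite, and raises the pathwidth by at most one. In a bipartite graph, the required orientations correspond to balanced signings. So the existence of a balanced signing is W[1]-hard parameterized by pathwidth, for unary weights.

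We construct one system for all three parts. Let $K=2|V|+2$ and $T=\{0\}\cup V\cup E$. The parameters are $\lambda$, $\lambda_v$ for $v\in V$, and $r_\tau$ for $\tau\in T$. For an edge $e=uv$, let $\lambda_e$ stand for $\lambda_u+\lambda_v-\lambda$. To each $\tau\in T$ we assign two forms and a weight:
$$
(f_\tau,g_\tau,\gamma_\tau)=\begin{cases}(\lambda,\ -\lambda,\ 1)&\text{if }\tau=0,\\ (\lambda_v,\ \lambda,\ K)&\text{if }\tau=v\in V,\\ (\lambda_e,\ 0,\ 2Ka_e)&\text{if }\tau=e\in E.\end{cases}
$$
Let
$$\Phi=2\sum_{v\in V}(\lambda-\lambda_v)+\sum_{\tau\in T}\gamma_\tau(2r_\tau-f_\tau-g_\tau).$$
The variables of the system are the parameters and the slack variables $s_\tau,s'_\tau,s$. The equations are
$$s_\tau+f_\tau-r_\tau=0,\quad s'_\tau+g_\tau-r_\tau=0\quad(\tau\in T),\qquad s+\Phi=0.$$
Call the last equation $h$. Wiring every parameter gives a set $S$ of 0–1 vectors with at most three ones. The polyhedra of Claim 2.1 are given by integer lower and upper bounds on all parameters, together with
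$$r_\tau\ge f_\tau+b_\tau,\quad r_\tau\ge g_\tau+b'_\tau\quad(\tau\in T),\qquad \Phi\le b,\tag{9}$$
where $b_\tau,b'_\tau,b$ are arbitrary integers.

**Claim 4.1.** *If $H$ has a balanced signing $\varepsilon$, then $S$ is not a Hilbert basis.*

*Proof.* Bound all parameters between 0 and 1. In (9) take $b=b'_0=1$, take $b_e=-1$ for the edges with $\varepsilon_e=-1$, and set the other constants to zero.

In this polyhedron $2r_e-\lambda_e\ge\varepsilon_e\lambda_e$ for every edge. Summing the balance conditions over $L$ gives $\sum_e\varepsilon_ea_e=0$, so $\sum_e\varepsilon_ea_e\lambda_e$ vanishes identically. Thus the total contribution of the edges to $\Phi$ is nonnegative. A node $v$ contributes at least $K|\lambda-\lambda_v|+2(\lambda-\lambda_v)\ge0$.

Hence $2r_0\le\Phi\le1$. On the other hand, $r_0\ge\lambda$ and $r_0\ge1-\lambda$. So $r_0=1/2$, and the polyhedron has no integer point. It is nonempty: set $r_e=0$ when $\varepsilon_e=-1$, and set all other parameters to $1/2$. □

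**Claim 4.2.** *If $H$ has no balanced signing, then $S$ is a Hilbert basis.*

*Proof.* Take a nonempty polyhedron as above and drop the inequality $\Phi\le b$. It suffices to show that $\Phi$ attains its minimum over the resulting polytope at an integer point.

For given $\lambda$ and $(\lambda_v)_{v\in V}$, the best value of $r_\tau$ is
$$\rho_\tau=\max\{f_\tau+b_\tau,\ g_\tau+b'_\tau,\ b''_\tau\},$$
where $b''_\tau$ is the lower bound on $r_\tau$. This value is an integer whenever $\lambda$ and all $\lambda_v$ are integers. Substituting it into $\Phi$ gives a function $\Psi$ of $\lambda$ and the $\lambda_v$. The feasible region of these variables is described by integer bounds on $\lambda$, the $\lambda_v$ and the $\lambda_e$.

Add two new nodes, putting $L^+=L\cup\{\alpha\}$ and $R^+=R\cup\{\beta\}$. Make the unimodular substitution
$$\mu_\beta=0,\qquad\mu_\alpha=\lambda,\qquad\mu_u=\lambda_u\ \ (u\in L),\qquad\mu_v=\lambda-\lambda_v\ \ (v\in R).$$
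Each of $\lambda,\lambda_v,\lambda_e$ becomes a difference $\mu_i-\mu_j$ with $i\in L^+$ and $j\in R^+$. Furthermore,
$$\lambda-\lambda_u=\mu_\alpha-\mu_u\ \ (u\in L),\qquad \lambda-\lambda_v=\mu_v-\mu_\beta\ \ (v\in R).\tag{10}$$
So for $\tau\ne0$, each of $f_\tau$, $g_\tau$ and $f_\tau-g_\tau$ is zero or a difference of two coordinates of $\mu$.

Group the nodes into classes according to the fractional part of $\mu_i$, and choose a minimizer of $\Psi$ with the fewest classes. If there is only one class, then the minimizer is integer, since $\mu_\beta=0$. Suppose therefore that some class $U$ does not contain $\beta$.

Add $\theta$ to the coordinates in $U$. Let $\theta$ range between the nearest negative and positive values at which $U$ merges with another class. In the interior of this interval, no nonconstant difference $\mu_i-\mu_j$ takes an integer value. So the point stays feasible, and for $\tau\ne0$ the function $\rho_\tau$ is affine in $\theta$ with integer slope. The function $\Psi$ is not monotone on the interval, since otherwise an endpoint would be a minimizer with fewer classes.

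If $\alpha\notin U$, then $\rho_0$ is constant and $\Psi$ is affine, which is impossible. So $\alpha\in U$. Write $\Psi=2\rho_0+\sigma\theta+\text{const}$. The weights $\gamma_\tau$ with $\tau\ne0$ are divisible by $K$, so (10) gives
$$\sigma\equiv2|L\setminus U|+2|R\cap U|\pmod K.$$
In particular $\sigma$ is even. The slopes of $2\rho_0$ lie in $[-2,2]$, so $\sigma\ne0$ would make $\Psi$ monotone. Hence $\sigma=0$. Since $K>2|V|$, it follows that $U=L^+$.

Thus none of $\lambda,\lambda_v,\lambda_e$ is an integer at the minimizer, and none of the bounds on them is tight. Near the minimizer we have $2\rho_e-\lambda_e=\varepsilon_e\lambda_e+\text{const}$ for some signs $\varepsilon_e\in\{1,-1\}$.

Now vary a single $\lambda_v$. The edge terms of $\Psi$ have total slope $2K\sum_{e\ni v}\varepsilon_ea_e$. The slopes of the remaining part have absolute value at most $K+2<2K$. Minimality forces $\sum_{e\ni v}\varepsilon_ea_e=0$ for every $v$. So $\varepsilon$ is a balanced signing, a contradiction. □

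**Claim 4.3.** *Given a path decomposition of $H$ of width $k$, the wires can be arranged so that $G(S)$ has pathwidth at most $k+5$.*

*Proof.* Assign each node and edge of $H$ to a bag containing it, and assign $0$ to the first bag. List $T$ in the order of the bags. Order the equations accordingly, keeping the two equations of each $\tau$ together and putting $h$ last. Use this order for every wire.

We sweep through the bags of $H$ and the equations assigned to them, and build a path decomposition of $G(S)$. Its current bag contains $h$ and the current equation, which belongs to some $\tau$. It also contains one equation from each *active* wire. The active wires are those of $\lambda$, of $r_\tau$, and of the $\lambda_v$ with $v$ in the current bag of $H$.

We advance a wire by adding its next equation and then dropping the previous one. The active wires are advanced, one at a time, through the variables they supply to the current equation. Before a wire stops being active we advance it to its end; its remaining variables occur only in the wire and in $h$.

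In this way the equations containing any one variable appear together in some bag, and each equation appears in consecutive bags. There are at most $k+3$ active wires, so a bag has at most $2+(k+3)+1$ elements. □

An optimal path decomposition can be found in fixed-parameter time [1]. For unary weights, $S$ has polynomial size. So Claims 4.1–4.3 prove (a).

For (b), let $H$ have two nodes, so that $k=1$. We change the wiring in the equation $h$ only: a term $cy$ is replaced by $|c|y_i$ for a single index $i$ of the appropriate parity. The same forms solve the system, so the three claims remain valid. The set $S$ is nonnegative, has at most three nonzero entries in each vector, and has polynomial size for binary weights. This proves (b).

For (c), we remove the large entries from this last set by the usual device of repeated doubling. They all lie in coordinate $h$. Let $\mathbf v$ have entry $c\ge2$ there. The binary expansion of $c$ gives a sequence $c_0=1$, $c_{j+1}=2c_j+\delta_j$ with $\delta_j\in\{0,1\}$, ending in $c_d=c$.

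Introduce new coordinates $q_0,\dots,q_d$ and $q'_0,\dots,q'_{d-1}$, and write $\mathbf e_i$ for the unit vector of coordinate $i$. Replace the part $c\,\mathbf e_h$ of $\mathbf v$ by $\mathbf e_{q_d}$, and add the vectors
$$\pm(\mathbf e_{q_0}-\mathbf e_h),\qquad\pm(\mathbf e_{q'_j}-\mathbf e_{q_j}-\delta_j\mathbf e_h),\qquad\pm(\mathbf e_{q_{j+1}}-\mathbf e_{q_j}-\mathbf e_{q'_j})\qquad(0\le j<d).$$

Consider the linear map that fixes the old unit vectors, sends $\mathbf e_{q_j}$ to $c_j\mathbf e_h$, and sends $\mathbf e_{q'_j}$ to $(c_j+\delta_j)\mathbf e_h$. It maps the new integer lattice onto the old one, and the added vectors generate its kernel over both $\mathbb Z$ and $\mathbb R$. So an integer vector is a hole of the new set exactly when its image is a hole of the old set. The Hilbert basis property is therefore unchanged.

To extend the tree decomposition, take a bag containing the old support of $\mathbf v$. Attach to it a path consisting of the bag $\operatorname{supp}(\mathbf v)\cup\{q_d\}$ followed by the bags $\{h,q_{j+1},q_j,q'_j\}$ for $j=d-1,\dots,0$. These bags have at most four elements. Doing this for every such $\mathbf v$ gives a set of polynomial size, with entries in $\{0,1,-1\}$, at most three nonzero entries in each vector, and treewidth at most 6. This proves (c). □

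Part (a) shows that, unless FPT = W[1], the exponent in Theorem 1.2 cannot be independent of $w$. We do not know whether it can be made polynomial in $w$.

## References

[1] H. L. Bodlaender, *A linear-time algorithm for finding tree-decompositions of small treewidth*, SIAM J. Comput. **25** (1996), 1305–1317.

[2] W. Bruns, J. Gubeladze, *Polytopes, Rings, and K-Theory*, Springer, 2009.

[3] D. Cifuentes, S. Onn, *On the complexity of toric ideals*, arXiv:1902.01484 (2019).

[4] W. Cook, L. Lovász, A. Schrijver, *A polynomial-time test for total dual integrality in fixed dimension*, Math. Programming Study **22** (1984), 64–69.

[5] W. H. Cunningham, J. Geelen, *On integer programming and the branch-width of the constraint matrix*, Proc. IPCO 2007, LNCS **4513**, 158–166.

[6] G. Ding, L. Feng, W. Zang, *The complexity of recognizing linear systems with certain integrality properties*, Math. Program. **114** (2008), 321–334.

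[7] J.-P. Doignon, *Convexity in cristallographical lattices*, J. Geom. **3** (1973), 71–85.

[8] P. Dueck, S. Hoşten, B. Sturmfels, *Normal toric ideals of low codimension*, arXiv:0801.3826 (2008).

[9] F. Eisenbrand, A. Sebő, G. Shmonin, *Testing Hilbert bases in fixed co-dimension*, manuscript.

[10] S. Fortune, J. Hopcroft, J. Wyllie, *The directed subgraph homeomorphism problem*, Theoret. Comput. Sci. **10** (1980), 111–121.

[11] F. R. Giles, W. R. Pulleyblank, *Total dual integrality and integer polyhedra*, Linear Algebra Appl. **25** (1979), 191–196.

[12] B. M. P. Jansen, L. Khazaliya, P. Kindermann, G. Liotta, F. Montecchiani, K. Simonov, *Upward and orthogonal planarity are W[1]-hard parameterized by treewidth*, arXiv:2309.01264 (2023).

[13] R. M. Karp, *Reducibility among combinatorial problems*, in: Complexity of Computer Computations, Plenum, 1972, 85–103.

[14] J. Pap, *Recognizing conic TDI systems is hard*, Egerváry Research Group Technical Report TR-2008-15 (2008).

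[15] N. Robertson, P. D. Seymour, *Graph minors. V. Excluding a planar graph*, J. Combin. Theory Ser. B **41** (1986), 92–114.

[16] N. Sauer, *On the density of families of sets*, J. Combin. Theory Ser. A **13** (1972), 145–147.

[17] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[18] A. Sebő, *Hilbert bases, Carathéodory's theorem and combinatorial optimization*, Proc. IPCO 1990, 431–455.
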